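# PLUGGING IN ANY PLANNER: REPLANNING ON SUBSAMPLES GIVES NEAR-OPTIMAL SAMPLE COMPLEXITY FOR FINITE-HORIZON CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that what a planner achieves in an empirical model can be reproduced in the true model, even if the planner is neither optimal nor stable. The setting is a tabular MDP with horizon $H$ and a generative model, and a planner is any map from models to policies. From $4n$ samples of each transition distribution we build a history-dependent policy that writes each observed transition into its data and calls the planner on random subsamples. For every fixed reward, with high probability, its true value is within $\tilde O(\sqrt{H^3/n})$ of the planner's average in-sample value.

We apply this to constrained MDPs with $d$ constraints and a known Slater margin $\zeta H$. Any solver with objective error $\epsilon/2$ and constraint error $\epsilon\zeta/16$ yields a feasible $\epsilon$-optimal policy from $\tilde O(JH^3/(\epsilon^2\zeta^2))$ samples, with logarithmic dependence on $d$. Here $J=SA$ for time-homogeneous dynamics and $J=SAH$ for time-inhomogeneous dynamics. Both rates are minimax optimal up to logarithms when $\zeta$ and $\epsilon/H$ are below absolute constants. The policy can be made Markov with extra samples, which leave the time-inhomogeneous rate unchanged.

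## 1 INTRODUCTION

With access to a simulator, the most direct way to learn a policy is to estimate the transitions and give the estimate to a planner. For unconstrained discounted MDPs this **plug-in approach** is minimax optimal (Agarwal et al., 2020; Li et al., 2024). It needs far fewer samples than it takes to estimate the model accurately.

In that regime the empirical model is wrong about many policies, and a planner may return one of them. Analyses at the optimal rate therefore rely on what the planner computes. For constrained MDPs (CMDPs), the manuscript *Plug-in Sample Complexity for Constrained Reinforcement Learning* (Anonymous) perturbs the rewards so that the empirical optimum is nearly unique. It obtains $\tilde O(SAH^4/(\epsilon^2\zeta^2))$ samples for one constraint, an exact solver and independent samples at each step. It leaves several constraints and robustness as open directions.

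This paper asks whether learning can be separated from planning with no assumption on what the planner computes. We prove that it can, if the planner may be called repeatedly. Our contributions are:

- **A transfer theorem for arbitrary planners.** We reproduce the in-sample values of any planner in the true model. The error bound has the same order as that for evaluating one fixed policy. The procedure never sees the planner's objective or constraints.
- **Near-optimal plug-in learning of CMDPs.** We allow inexact solvers and many constraints, and use no perturbation. Samples can be shared across steps, which saves a factor $H$ for time-homogeneous dynamics.

Call each unknown transition distribution a *row*, and let $J$ be the number of rows. A *planner* $\mathsf O$ is a possibly randomized map from transition models to Markov policies, with no memory between calls. Write $V^{\pi,P}(r)$ for the expected total reward $r$ of policy $\pi$ in model $P$.

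**Theorem 1.** *Let $\mathsf O$ be any planner. Algorithm 1 draws a dataset $Y$ with $4n$ samples per row and defines a history-dependent policy $\pi^Y$, which calls $\mathsf O$ at most $SHn$ times per episode. For every $r\in[0,1]^{SAH}$ fixed before sampling, with probability at least $1-\delta$,*

$$\Big|V^{\pi^Y,P}(r)-\mathbb E\big[V^{\mathsf O(\hat P),\hat P}(r)\,\big|\,Y\big]\Big|\le 11\sqrt{\frac{H^3\log(2SA/\delta)}{n}},$$

*where $\hat P$ is the empirical model of a random quarter of $Y$, as defined in Section 3.1.*

**Theorem 2.** *Consider a CMDP with $d\ge1$ constraints and Slater margin $\zeta H$, where $\zeta\in(0,1]$ is known. Let $\epsilon\in(0,H]$, and take any $(\epsilon/2,\epsilon\zeta/16)$-accurate solver (Definition 1). With probability at least $1-\delta$, Algorithm 2 returns:*

*(a) a feasible, $\epsilon$-optimal, history-dependent policy, using $O\big(\frac{JH^3}{\epsilon^2\zeta^2}\log\frac{2SAHd}{\epsilon\zeta\delta}\big)$ samples;*

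*(b) if requested, a feasible, $\epsilon$-optimal Markov policy, using $\tilde O\big(\frac{JH^3}{\epsilon^2\zeta^2}+\frac{SH^4}{\max\{\epsilon\zeta,\,\epsilon^2\zeta^2\}}\big)$ samples in total.*

For $J=SAH$, part (b) gives a Markov policy from $\tilde O(SAH^4/(\epsilon^2\zeta^2))$ samples at every accuracy. For $J=SA$, it gives $\tilde O(SAH^3/(\epsilon^2\zeta^2))$ whenever $\epsilon\zeta\le A/H$ or $A\ge H$. The price, compared with Anonymous, is polynomially many solver calls instead of one. Part (b) also queries the simulator adaptively.

**Theorem 3.** *Let $S\ge5$, $A\ge2$, $H\ge4$, $\zeta\le1/60$ and $\epsilon\le H/16$. Consider either the time-homogeneous model ($J=SA$) or the time-inhomogeneous model ($J=SAH$). Suppose a learner returns a feasible $\epsilon$-optimal policy with probability at least $0.9$ on every single-constraint CMDP with Slater margin $\zeta H$. Then it uses $\Omega(JH^3/(\epsilon^2\zeta^2))$ samples in expectation on some such CMDP. This holds even for adaptive queries and history-dependent policies.*

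**Organization.** Section 2 fixes the model. Section 3 describes the algorithms and the ideas behind them. Section 4 proves Theorems 1 and 2. The appendices contain the supporting lemmas and the proof of Theorem 3.

### 1.1 Related Works

**Constrained MDPs.** Altman (1999) gives the general theory. Vaswani et al. (2022) obtain minimax rates for discounted CMDPs with one constraint by a primal-dual method, and Liu et al. (2026) study online learning. With $d$ constraints, the bound of HasanzadeZonuzy et al. (2021) is logarithmic in $d$ but quadratic in $S$. The bounds of Buckley et al. (2025) are linear in $S$ but carry a factor $d$ for relaxed feasibility and $d^3$ for strict feasibility. They ask for logarithmic dependence. Jin & Sidford (2020) treat several constraints in mixing average-reward MDPs by stochastic mirror descent. Wang (2026) obtains logarithmic dependence on the number of objectives for unconstrained linear scalarizations.

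**Plug-in approaches.** Zurek & Chen (2026) give sharp bounds for discounted and average-reward MDPs. For time-homogeneous finite-horizon MDPs, Sidford et al. (2018) obtain $\tilde O(SAH^3/\epsilon^2)$ for $\epsilon\le1$ by variance reduction. The plug-in bounds of Ren et al. (2021) and Yin & Wang (2021) have lower-order terms with extra powers of $S$. Yin & Wang also show that a model which evaluates all policies accurately costs an extra factor $S$. Theorem 1 avoids this barrier because it does not execute the planner's policy as it stands.

**Tools from other work.** Our proofs use the following existing ideas.

- Paired samples with random selectors come from Steinke & Zakynthinou (2020).
- Subsampling stabilizes arbitrary algorithms (Blanc, 2023; Soloff et al., 2024).
- Adding the test point to the sample is familiar from Haussler et al. (1994).
- Deriving tail bounds by conditioning on the bad event goes back to Marton (1986).
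- The proof of Lemma 3 resembles that of the streaming switching lemma by Shahaf et al. (2020).
- Lemma 4 analyzes behavior cloning (see Rajaraman et al., 2020), here for an expert with memory.
- Lemma 6 is a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021).
- Theorem 3 adapts the constructions of Azar et al. (2013) and Vaswani et al. (2022).

## 2 PRELIMINARIES

**Constrained MDP.** There are $S$ states and $A$ actions with $SA\ge2$, a horizon $H$ and an initial state $s_{\rm ini}$. We write $z=(s,a)$ and $z_h=(s_h,a_h)$. The transition model is $P_{z,h}=p_{j(z,h)}$. The map $j$ onto $[J]$ is known, and the rows $p_1,\dots,p_J\in\Delta(\mathcal S)$ are unknown. The time-inhomogeneous model has one row per $(z,h)$, and the time-homogeneous model has one per $z$.

A policy may use its history and private randomness. It is *Markov* if $a_h$ is drawn from a distribution $\pi_h(\cdot|s_h)$. For $r\in[0,1]^{SAH}$, let

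$$V^{\pi,P}(r)=\mathbb E_{\pi,P}\Big[\sum_{h=1}^Hr_h(z_h)\Big].$$

For any policy $\pi$, the Markov policy $\bar\pi_h(a|s)=\Pr_{\pi,P}(a_h=a\mid s_h=s)$ gives each $z_h$ the same law as $\pi$ does (Derman & Strauch, 1966).

Given a reward $R$, costs $C^1,\dots,C^d$ in $[0,1]^{SAH}$ and thresholds $B_k$, the CMDP is

$$V^*=\max_\pi V^{\pi,P}(R)\quad\text{s.t.}\quad V^{\pi,P}(C^k)\le B_k\ \text{ for all }k\in[d].$$

A policy is *feasible* if it meets every constraint, and *$\epsilon$-optimal* if its value is at least $V^*-\epsilon$. The CMDP has *Slater margin* $\zeta H$ if some policy satisfies $V^{\pi,P}(C^k)\le B_k-\zeta H$ for all $k$. Anonymous words this hypothesis differently, but the last step of that proof also uses a margin of order $\zeta H$.

**The learning problem.** A query names a row $j$ and returns an independent draw from $p_j$. Rewards and costs may be known. Otherwise we assume that they depend on $(z,h)$ only through its row, and that each query also returns unbiased $[0,1]$-valued observations of them.

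**Notations.** $\tilde O$ hides factors polylogarithmic in $S,A,H,d,1/\epsilon,1/\zeta,1/\delta$. The law of $\xi$ is $\mathcal L(\xi)$. The Hellinger distance is $\mathsf D(p,q)=\|\sqrt p-\sqrt q\|_2$. It is a metric, it does not increase under Markov kernels, and $\mathsf D^2(p,q)\le\min\{\mathrm{KL}(p\|q),\|p-q\|_1\}$.

## 3 ALGORITHM AND TECHNIQUE OVERVIEW

### 3.1 Algorithm Description

**Tables.** A *cell* of row $j$ is a triple $c=(j,i,\beta)$ with $i\in[n]$ and $\beta\in\{0,1\}$. Its *twin* is $\bar c=(j,i,1-\beta)$, and we write $p_c=p_j$. A *table* $x$ stores one state $x_c$ in each cell. Let $\mu$ be the law of a table with independent entries $x_c\sim p_c$.

A *selector* $b\in\{0,1\}^{J\times n}$ picks the cell $(j,i,b_{j,i})$ from each pair. Let $P^{x,b}$ be the model whose row $j$ is the empirical distribution of the $n$ selected entries of that row.

**Rehearsals.** A *rehearsal on $x$* draws a uniform selector $b$, calls $\mathsf O(P^{x,b})$, and simulates the returned policy in $P^{x,b}$ from $s_{\rm ini}$. It uses no new samples. Let $q_h^x(z)$ and $q_h^x(s)$ be the probabilities that a rehearsal has $z_h=z$ and $s_h=s$.

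> **Algorithm 1: Overwrite and Replan**
>
> **Input:** planner $\mathsf O$, integer $n$.
>
> **Training:** query the simulator to fill two independent tables $Y=(Y^0,Y^1)$.
>
> **Policy $\pi^Y$, in each episode:**
>
> 1. For each cell $c$, draw a fair bit $\sigma_c$ and set $X_c=Y^{\sigma_c}_c$. Set $x\leftarrow X$.
> 2. For $h=1,\dots,H$:
>    - Run independent rehearsals on $x$ until one is in the current state $s_h$ at step $h$. Play that rehearsal's step-$h$ action. After $Sn$ failures, play a fixed action instead.
>    - Observe $s_{h+1}$ and write it into a uniformly random cell of row $j(z_h,h)$ of $x$.

The model in Theorem 1 is $\hat P=P^{X,b}$ for a uniform selector $b$. It keeps one sample from each group of four. Unconditionally, it is the usual empirical model with $n$ samples per row.

**Definition 1.** A solver is a possibly randomized map from CMDPs to Markov policies, with no memory between calls. It is *$(\epsilon_1,\epsilon_2)$-accurate* if, on every feasible input, its output is $\epsilon_1$-optimal and exceeds each threshold by at most $\epsilon_2$. Both conditions are measured in the input CMDP, from $s_{\rm ini}$ only.

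> **Algorithm 2: Plug-in Learning of a CMDP**
>
> 1. Set $\eta=\epsilon\zeta/32$, and choose $n$ as in Appendix A.
> 2. Let $\hat R,\hat C^k$ be the rewards and costs if they are known. Otherwise use their empirical means from $n$ separate queries per row.
> 3. Define $\mathsf O(\check P)$ as the solver's output for model $\check P$, reward $\hat R$, costs $\hat C^k$ and thresholds $B_k-6\eta$.
> 4. Run Algorithm 1 and return $\pi^Y$. If a Markov policy is requested, apply Lemma 4 to $\pi^Y$ and $\hat R,\hat C^1,\dots,\hat C^d$.

### 3.2 Technique Summary

**Main difficulty.** A planner can treat sampled states differently from the others. The following adapts the example of Anonymous.

**Example 1.** *Let $H=2$, with one row at the first step, uniform over $m$ states. At the second step, one action has reward and cost $1$, and the other has reward and cost $0$. The threshold is $1/2$.*

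Consider a planner that randomizes evenly on sampled states and takes the costly action elsewhere. It is exactly optimal in the empirical model, yet its true cost is at least $1-n/m$. After a small perturbation of the model, this policy remains approximately optimal and approximately feasible. An inexact solver may therefore still return it.

**Our solution.** Algorithm 1 writes the observed state into the table, so the planner treats it as a sampled state. Because the planner's answers to different inputs need not fit together, we copy actions only from rehearsals that reach the current state. The aim is to maintain an invariant: *given the current table, the real state is distributed like the state of a rehearsal on that table.*

**Why overwriting is harmless.** A rehearsal moves by reading an old cell, while the real system moves by writing a fresh sample into a cell. The two have the same effect if the old entry is independent of everything else, but the planner destroys this independence.

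The unselected twin is never shown to the planner, so it remains independent. Moreover, $z_h$ carries at most $\log(SA)$ nats about the $n$ selector bits of its row. Given $z_h$, a selected cell is therefore almost indistinguishable from its twin. Each step costs $O(\log(SA)/n)$ in squared Hellinger distance, even if the row has been used before. The second training table lets us repeat this argument conditionally on a bad event, which gives the high-probability bound.

## 4 ANALYSIS

### 4.1 Basic Properties of Overwriting

Put $\iota=\log(2SA/\delta)\ge1$. Fix an event $\mathcal E$ determined by $Y$, with $\Pr(\mathcal E)\ge\delta/2$. Let $\nu=\mathcal L(X\mid\mathcal E)$. Let $\nu^c$ be the law obtained from $\nu$ by redrawing cell $c$ independently from $p_c$. We write $x_{-c}$ for the table without cell $c$.

**Lemma 1.** $\sum_c\mathsf D^2(\nu,\nu^c)\le\log(2/\delta)$.

*Proof.* Let $X'_c=Y_c^{1-\sigma_c}$. Unconditionally, $(X,X')\sim\mu\otimes\mu$. Order the cells, and take all laws and expectations below conditionally on $\mathcal E$. Lemma 5, the chain rule and convexity give

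$$\begin{aligned}\log\frac2\delta&\ge\mathrm{KL}\big(\mathcal L(X,X')\,\|\,\mu\otimes\mu\big)\\&\ge\sum_c\mathbb E\,\mathrm{KL}\big(\mathcal L(X'_c\mid X,X'_{<c})\,\|\,p_c\big)\\&\ge\sum_c\mathbb E\,\mathrm{KL}\big(\mathcal L(X'_c\mid X_{-c})\,\|\,p_c\big).\end{aligned}$$

Flipping $\sigma_c$ exchanges $X_c$ and $X'_c$, and leaves $Y$ and $X_{-c}$ unchanged. Hence $(X_{-c},X'_c)$ has conditional law $\nu$. The last sum therefore equals $\sum_c\mathrm{KL}(\nu\|\nu^c)$, which is at least $\sum_c\mathsf D^2(\nu,\nu^c)$. □

Let $\rho_h(x,z)=\nu(x)q_h^x(z)$. At step $h$, from table $x$ and pair $z$, the real system chooses a cell $c$ of row $j(z,h)$ and a next state $y$ with probability

$$K_h(c,y\mid x,z)=\frac{p_c(y)}{2n}.$$

Write $x^{c\leftarrow y}$ for the overwritten table. The next lemma gives a nearby kernel that maintains the invariant exactly.

**Lemma 2.** *For each $h<H$ there is a kernel $K_h^*(c,y\mid x,z)$ with the following properties.*

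*(i) If $(x,z)\sim\rho_h$ and $(c,y)\sim K_h^*(\cdot\mid x,z)$, then $x'=x^{c\leftarrow y}$ and $y$ have joint law $\nu(x')q_{h+1}^{x'}(y)$.*

*(ii) $\mathbb E_{\rho_h}\mathsf D^2\big(K_h^*(\cdot\mid x,z),K_h(\cdot\mid x,z)\big)\le26\iota/n$.*

*Proof.* For $c=(j,i,\beta)$, let $q^x(z\mid c)$ be the probability that a rehearsal on $x$ has $z_h=z$, given $b_{j,i}=\beta$. Then $q^x(z\mid c)+q^x(z\mid\bar c)=2q_h^x(z)$. A rehearsal uses only selected cells, so

$$q^x(z\mid\bar c)\ \text{ does not depend on }x_c.\tag{1}$$

On triples $(x,z,c)$ with $c$ in row $j(z,h)$, define three probability laws:

$$m_0=\frac{\nu(x)q_h^x(z)}{2n},\qquad m_1=\frac{\nu(x)q^x(z\mid c)}{2n},\qquad m_2=\frac{\nu(x)q^x(z\mid\bar c)}{2n}.$$

Each has $(x,z)$-marginal $\rho_h$.

*Construction and proof of (i).* A rehearsal can make its step-$h$ transition by drawing a uniform $i\in[n]$ and reading the cell $(j,i,b_{j,i})$, where $j=j(z_h,h)$. If $x\sim\nu$, then $m_1$ is the joint law of the table, the pair $z_h$ and the cell that is read. Thus, under $m_1$, the pair $(x,x_c)$ has law $\nu(x)q^x_{h+1}(\cdot)$.

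Define $K_h^*$ by drawing $c\sim m_1(\cdot\mid x,z)$ and then $y\sim m_1(x_c=\cdot\mid x_{-c},z,c)$. Off the support of $\rho_h$, put $K_h^*=K_h$. Redrawing a coordinate from its conditional law preserves the joint law, so $(x',z,c)\sim m_1$. Since $y=x'_c$, this proves (i).

*Proof of (ii).* Fix $(x,z)$ in the support of $\rho_h$, and let $j=j(z,h)$. Let $\theta_i$ be the law of $b_{j,i}$ in a rehearsal on $x$, conditioned on $z_h=z$. Then $m_1((j,i,\beta)\mid x,z)=\theta_i(\beta)/n$. Lemma 5 gives

$$\mathrm{KL}\big(m_1(\cdot\mid x,z)\,\|\,m_0(\cdot\mid x,z)\big)=\frac1n\sum_i\mathrm{KL}(\theta_i\,\|\,\mathrm{Unif}\{0,1\})\le\frac1n\log\frac1{q_h^x(z)}.$$

Average over $\rho_h$, and use that the entropy of $q_h^x$ is at most $\log(SA)$. The map $c\mapsto\bar c$ preserves $m_0$ and exchanges $m_1$ with $m_2$. Therefore

$$\mathsf D(m_1,m_0)=\mathsf D(m_2,m_0)\le u:=\sqrt{\log(SA)/n}.\tag{2}$$

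Let $T$ be the Markov kernel on triples that redraws $x_c$ from $p_c$. By (1), $Tm_2=\nu^c(x)q^x(z\mid\bar c)/(2n)$. For fixed $x$ and $c$, the sum of $q^x(z\mid\bar c)$ over the admissible $z$ is at most one. Lemma 1 then gives

$$\mathsf D^2(m_2,Tm_2)\le\frac1{2n}\sum_c\mathsf D^2(\nu,\nu^c)\le v^2:=\frac{\log(2/\delta)}{2n}.\tag{3}$$

By (2), (3) and data processing,

$$\mathsf D(m_1,Tm_1)\le\mathsf D(m_1,m_2)+\mathsf D(m_2,Tm_2)+\mathsf D(Tm_2,Tm_1)\le4u+v.$$

Now consider three laws of $(x,z,c,y)$:

$$m_1(x,z,c)\,m_1(x_c=y\mid x_{-c},z,c),\qquad m_1(x,z,c)\,p_c(y),\qquad m_0(x,z,c)\,p_c(y).$$

The first is $\rho_hK_h^*$ and the third is $\rho_hK_h$. The squared distance between the first two is

$$\mathbb E_{m_1}\mathsf D^2\big(m_1(x_c=\cdot\mid x_{-c},z,c),\,p_c\big)=\mathsf D^2(m_1,Tm_1).$$

The distance between the last two is $\mathsf D(m_1,m_0)\le u$. The left side of (ii) equals $\mathsf D^2(\rho_hK_h^*,\rho_hK_h)$, so it is at most $(5u+v)^2$. By Cauchy–Schwarz this is at most $25.5\,\iota/n$. □

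### 4.2 Transfer of In-Sample Values (Proof of Theorem 1)

Let $\Phi(Y)=V^{\pi^Y,P}(r)-\mathbb E[V^{\mathsf O(\hat P),\hat P}(r)\mid Y]$, and keep $\mathcal E$ and $\nu$ as above. We compare two laws for an episode. Both start from $s_{\rm ini}$ and a table $x_1\sim\nu$, and $x_h$ denotes the table at step $h$.

- Under $\mathbb P$, the episode follows step 2 of Algorithm 1 in the true model.
- Under $\mathbb Q$, the action is drawn from $q_h^{x_h}(s_h,\cdot)/q_h^{x_h}(s_h)$, and the overwritten cell and next state are drawn from $K_h^*$.

We have $q_1^x(s_{\rm ini})=1$ for all $x$. By Lemma 2(i) and induction, $(x_h,z_h)\sim\rho_h$ under $\mathbb Q$ for every $h$. Hence

$$\mathbb E_{\mathbb Q}\sum_hr_h(z_h)=\sum_x\nu(x)\sum_{h,z}q_h^x(z)r_h(z)=\mathbb E\big[V^{\mathsf O(\hat P),\hat P}(r)\mid\mathcal E\big].$$

An episode of $\pi^Y$ depends on $Y$ only through $X$. Thus $\mathbb E_{\mathbb P}\sum_hr_h(z_h)=\mathbb E[V^{\pi^Y,P}(r)\mid\mathcal E]$. Total rewards lie in $[0,H]$, so

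$$\big|\mathbb E[\Phi\mid\mathcal E]\big|\le H\cdot\mathrm{TV}(\mathbb P,\mathbb Q).$$

We bound this distance by Lemma 6. By Lemma 2(ii), each transition contributes at most $26\iota/n$. The two action rules agree unless all $Sn$ rehearsals fail. Each action therefore contributes at most

$$2\,\mathbb E_{x\sim\nu}\sum_sq_h^x(s)\big(1-q_h^x(s)\big)^{Sn}\le\frac{2}{en}\le\frac\iota n.$$

Consequently,

$$\big|\mathbb E[\Phi\mid\mathcal E]\big|\le2H\sqrt{27H\iota/n}\le t:=11\sqrt{H^3\iota/n}.\tag{4}$$

This holds for every event determined by $Y$ that has probability at least $\delta/2$. If $\{\Phi>t\}$ or $\{\Phi<-t\}$ had such probability, it would contradict (4). Hence $\Pr(|\Phi|>t)\le\delta$. □

### 4.3 Sample Complexity Bounds (Proof of Theorem 2)

We need two more lemmas, proved in Appendix C.

**Lemma 3.** *Fix a Markov policy $\pi$ and $r\in[0,1]^{SAH}$. Let $\hat P$ be the empirical model with $n$ samples per row. With probability at least $1-\delta$,*

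$$|V^{\pi,\hat P}(r)-V^{\pi,P}(r)|\le\sqrt{H^3\log(2SA/\delta)/(2n)}.$$

**Lemma 4.** *Let $\pi$ be any policy that the learner can execute, let $r^0,\dots,r^d\in[0,1]^{SAH}$ be known, and let $\eta\in(0,H]$. With $\tilde O(H^3/\eta^2+SH^4/\max\{\eta,\eta^2\})$ queries, one can find a Markov policy $\hat\pi$ such that, with probability at least $1-\delta$, $|V^{\hat\pi,P}(r^k)-V^{\pi,P}(r^k)|\le\eta$ for all $k$.*

By Appendix A, with probability at least $1-\delta/8$, every entry of $\hat R$ and $\hat C^k$ is within $\eta/H$ of the truth. Condition on such estimates. They change every value by at most $\eta$, and they are independent of $Y$.

**A comparator.** Run an optimal policy with probability $1-\epsilon/(4H)$, and a policy attaining the Slater margin otherwise. Let $\pi^\dagger$ be the Markov policy with the same marginals in $P$. Then

$$V^{\pi^\dagger,P}(R)\ge V^*-\epsilon/4,\qquad V^{\pi^\dagger,P}(C^k)\le B_k-8\eta.$$

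Call $\hat P$ *good* if the values of $\pi^\dagger$ in $\hat P$ and in $P$ differ by at most $\eta$ for each of $\hat R,\hat C^1,\dots,\hat C^d$. Apply Lemma 3 with confidence parameter $\delta'=\delta\eta/(8H(d+1))$. It shows that $\hat P$ is not good with probability at most $\delta\eta/(8H)$. By Markov's inequality, with probability at least $1-\delta/8$,

$$\Pr(\hat P\text{ is not good}\mid Y)\le\eta/H.\tag{5}$$

**In-sample values.** If $\hat P$ is good, then $\pi^\dagger$ meets the thresholds $B_k-6\eta$ in the solver's input. Its value there is at least $V^*-\epsilon/4-2\eta$. By Definition 1,

$$V^{\mathsf O(\hat P),\hat P}(\hat R)\ge V^*-3\epsilon/4-2\eta,\qquad V^{\mathsf O(\hat P),\hat P}(\hat C^k)\le B_k-4\eta.$$

All values lie in $[0,H]$. By (5), taking expectations given $Y$ worsens each bound by at most $\eta$.

**Transfer.** Apply Theorem 1 with confidence parameter $\delta'$ to each of $\hat R,\hat C^1,\dots,\hat C^d$. Outside a further event of probability at most $\delta/8$,

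$$V^{\pi^Y,P}(\hat R)\ge V^*-3\epsilon/4-4\eta,\qquad V^{\pi^Y,P}(\hat C^k)\le B_k-2\eta.$$

For part (b), Lemma 4 with confidence parameter $\delta/2$ loses another $\eta$. In both parts, returning to $R$ and $C^k$ loses one more $\eta$. The output is therefore feasible, and its value is at least $V^*-3\epsilon/4-6\eta\ge V^*-\epsilon$. The failure probabilities sum to less than $\delta$. Part (a) uses at most $5Jn$ queries, and part (b) adds those of Lemma 4. □

## 5 CONCLUSION

In finite-horizon tabular MDPs with a generative model, overwriting and replanning transfers the average in-sample values of any planner to the true model. For CMDPs with a known Slater margin, this gives near-optimal sample complexity with inexact solvers and many constraints. We do not determine how few planner calls suffice. We also leave open whether the extra term for Markov policies in Theorem 2(b) is necessary for time-homogeneous dynamics.

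## REFERENCES

A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

Anonymous. Plug-in sample complexity for constrained reinforcement learning. Manuscript under review.

M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.

M. Buckley, K. Papathanasiou, A. Spanopoulos. Primal-dual sample complexity bounds for constrained Markov decision processes with multiple constraints. arXiv:2503.06751, 2025.

C. Derman, R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.

D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

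A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai. Model-based reinforcement learning for infinite-horizon discounted constrained Markov decision processes. *IJCAI*, 2021.

D. Haussler, N. Littlestone, M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

Y. Jin, A. Sidford. Efficiently solving MDPs with stochastic mirror descent. *ICML*, 2020.

G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

C. Liu, Y. Li, L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

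T. Ren, J. Li, B. Dai, S. S. Du, S. Sanghavi. Nearly horizon-free offline reinforcement learning. arXiv:2103.14077, 2021.

I. Shahaf, O. Ordentlich, G. Segev. An information-theoretic proof of the streaming switching lemma for symmetric encryption. *ISIT*, 2020.

A. Sidford, M. Wang, X. Wu, L. F. Yang, Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.

J. A. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.

T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

S. Vaswani, L. F. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.

Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

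M. Yin, Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029, 2021.

M. Zurek, Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A PARAMETER SETTINGS

Algorithm 2 uses

$$\eta=\frac{\epsilon\zeta}{32},\qquad\delta'=\frac{\delta\eta}{8H(d+1)},\qquad n=\Big\lceil\frac{121H^3}{\eta^2}\log\frac{2SA}{\delta'}\Big\rceil.$$

With confidence parameter $\delta'$, the errors in Theorem 1 and Lemma 3 are at most $\eta$. By Hoeffding's inequality and $J\le SAH$, some estimated reward or cost is off by more than $\eta/H$ with probability at most $2J(d+1)\exp(-2n\eta^2/H^2)\le\delta/8$.

## B TECHNICAL LEMMAS

**Lemma 5.** *Let $\xi=(\xi_1,\dots,\xi_m)$ have independent coordinates. Let $F$ be an event of positive probability, possibly depending on further randomness. Then*

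$$\sum_i\mathrm{KL}\big(\mathcal L(\xi_i\mid F)\,\|\,\mathcal L(\xi_i)\big)\le\mathrm{KL}\big(\mathcal L(\xi\mid F)\,\|\,\mathcal L(\xi)\big)\le\log\frac1{\Pr(F)}.$$

*Proof.* The first inequality follows from the chain rule and convexity. The second holds because the likelihood ratio is $\Pr(F\mid\xi)/\Pr(F)\le1/\Pr(F)$. □

**Lemma 6.** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence $(\omega_t)$ of finite-valued variables. Let $P_t,Q_t$ be the conditional laws of $\omega_t$ given the past. Then*

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le2\Big(\sum_t\mathbb E_{\mathbb Q}\mathsf D^2(P_t,Q_t)\Big)^{1/2}.$$

*Proof.* Work under $\mathbb Q$. Put $w_t=\sqrt{P_t(\omega_t)/Q_t(\omega_t)}$, $U_t=\prod_{l\le t}w_l$ and $D_t=\mathsf D(P_t,Q_t)$. Given the past, $\mathbb E[w_t-1]=-D_t^2/2$ and $\mathbb E(w_t-1)^2\le D_t^2$.

Let $\phi(u)=(1-u)_+^2$. For $u\le1$,

$$\phi(uw)\le(1-uw)^2=\phi(u)-2u(1-u)(w-1)+u^2(w-1)^2.$$

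For $u>1$, we have $\phi(uw)\le(w-1)^2$. In both cases $\mathbb E[\phi(U_t)\mid\text{past}]\le\phi(U_{t-1})+D_t^2$. Since $U_0=1$, the final value $U$ satisfies $\mathbb E\phi(U)\le\sum_t\mathbb ED_t^2$. Finally, $\mathrm{TV}(\mathbb P,\mathbb Q)=\mathbb E(1-U^2)_+\le2\sqrt{\mathbb E\phi(U)}$. □

## C MISSING PROOFS

### C.1 Proof of Lemma 3

Let $\mathcal E$ be an event of the samples with probability at least $\delta/2$. Run $\pi$ in $\hat P$, and condition on $\mathcal E$. Let $\lambda_h$ be the resulting law of $z_h$, and let $P'_{z,h}$ be the law of $s_{h+1}$ given $z_h=z$.

Then $P'_{z,h}$ is the average of the laws of the $n$ samples in row $j(z,h)$, conditioned on $\mathcal E\cap\{z_h=z\}$. By convexity and Lemma 5,

$$\mathrm{KL}(P'_{z,h}\,\|\,P_{z,h})\le\frac1n\log\frac{2}{\delta\lambda_h(z)}.$$

By induction, running $\pi$ in $P'$ also gives the marginals $\lambda_h$. Hence $V^{\pi,P'}(r)=\mathbb E[V^{\pi,\hat P}(r)\mid\mathcal E]$. By the chain rule, the KL divergence of the trajectory law in $P'$ from that in $P$ is at most $H\log(2SA/\delta)/n$. Pinsker's inequality gives

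$$\big|\mathbb E[V^{\pi,\hat P}(r)\mid\mathcal E]-V^{\pi,P}(r)\big|\le\sqrt{H^3\log(2SA/\delta)/(2n)}.$$

Apply this to the two tail events, as after (4). □

### C.2 Proof of Lemma 4

Simulate $M$ independent episodes of $\pi$ in $P$. Let $f_h(s,a)$ and $f_h(s)$ be the empirical frequencies at step $h$. Set $\hat\pi_h(a|s)=f_h(s,a)/f_h(s)$, with a fixed action if $f_h(s)=0$. Let $g_h$ be the law of $s_h$ under $\hat\pi$ in $P$. With $0/0=0$, define

$$\Delta_h(s)=\frac{(f_h(s)-g_h(s))^2}{f_h(s)+g_h(s)},\qquad\Delta_h=\sum_s\Delta_h(s),\qquad\Gamma=\sum_h\Delta_h.$$

**Step 1: bounding $\Gamma$.** Condition on all episodes up to and including their actions at step $h$. This determines $g_{h+1}$ and the conditional mean $\bar f$ of $f_{h+1}$. These are the images of $g_h$ and $f_h$ under one Markov kernel. The quantity $\Delta_h$ is the triangular discrimination, an $f$-divergence. By data processing, the discrimination between $\bar f$ and $g_{h+1}$ is at most $\Delta_h$.

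For $\psi(u)=(u-g)^2/(u+g)=u-3g+4g^2/(u+g)$ and $v>0$,

$$\psi(u)-\psi(v)-\psi'(v)(u-v)=\frac{4g^2(u-v)^2}{(u+g)(v+g)^2}\le\frac{4(u-v)^2}{v}.$$

The next states are conditionally independent, so $f_{h+1}(s)$ has conditional variance at most $\bar f(s)/M$. Thus $\mathbb E\Delta_{h+1}\le\mathbb E\Delta_h+4S/M$. Since $\Delta_1=0$, we get $\mathbb E\Gamma\le2SH^2/M$. With probability at least $3/4$, therefore, $\Gamma\le8SH^2/M$.

Put $L=\log(24SH(d+1))$. The concentration bounds in Steps 2 and 3 hold simultaneously for all $r\in\{r^0,\dots,r^d\}$ with probability at least $1-6SH(d+1)e^{-L}=3/4$.

**Step 2: a first bound.** By Hoeffding's inequality, the average return of the episodes is within $H\sqrt{L/M}$ of $V^{\pi,P}(r)$. By Cauchy–Schwarz, it differs from $V^{\hat\pi,P}(r)$ by at most

$$\sum_h\|f_h-g_h\|_1\le\sqrt{2H\Gamma}\le4\sqrt{SH^3/M}.$$

**Step 3: a second bound.** Let $\bar\pi$ be the Markov policy with the marginals of $\pi$. Let $V_h$ and $Q_h$ be its value functions for $r$. Put $G_h(s,a)=Q_h(s,a)-V_h(s)$ and $\hat G_h(s)=\sum_a\hat\pi_h(a|s)G_h(s,a)$. The performance difference identity gives

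$$V^{\hat\pi,P}(r)-V^{\pi,P}(r)=\sum_{h,s}f_h(s)\hat G_h(s)+\sum_{h,s}\big(g_h(s)-f_h(s)\big)\hat G_h(s).\tag{6}$$

The first sum is the average over the $M$ episodes of

$$\sum_hG_h(z_h)=\Big(\sum_hr_h(z_h)-V_1(s_{\rm ini})\Big)-\sum_h\big(V_{h+1}(s_{h+1})-P_{z_h,h}^\top V_{h+1}\big).$$

This variable has mean zero and absolute value at most $H^2$. Its last term is a martingale whose variance depends only on the laws of the $z_h$. The law of total variance under $\bar\pi$ bounds that variance by $H^2$. The whole variable therefore has variance at most $4H^2$. By Bernstein's inequality, the first sum in (6) is $O(H\sqrt{L/M}+H^2L/M)$ in absolute value.

For the second sum, condition on which episodes visit $s$ at step $h$. Their actions at that step are independent draws from $\bar\pi_h(\cdot|s)$. Hoeffding's inequality and a union bound give $f_h(s)\hat G_h(s)^2\le H^2L/M$ for all $s,h$. Also $|\hat G_h(s)|\le H$.

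Drop the arguments $(s,h)$. From $(f-g)^2\le\Delta\,(2f+|f-g|)$ we obtain $|f-g|\le\Delta+\sqrt{2f\Delta}$. Hence

$$|f-g|\,|\hat G|\le H\Delta+H\sqrt{2\Delta L/M}\le2H\Delta+HL/M.$$

The second sum in (6) is thus at most $2H\Gamma+SH^2L/M\le17SH^3L/M$ in absolute value.

**Step 4: boosting.** With probability at least $1/2$, all $d+1$ errors are

$$O\Big(H\sqrt{L/M}+\min\big\{\sqrt{SH^3/M},\ SH^3L/M\big\}\Big).$$

This is at most $\eta/3$ for some $M=O\big(L(H^2/\eta^2+SH^3/\max\{\eta,\eta^2\})\big)$.

Produce $\lceil\log_2(2/\delta)\rceil$ independent candidates. With probability at least $1-\delta/2$, one of them has all errors at most $\eta/3$. Use $\tilde O(H^2/\eta^2)$ fresh episodes of $\pi$ and of each candidate to estimate all value differences within $\eta/3$, with probability at least $1-\delta/2$. The candidate with the smallest estimated maximum error then has all errors at most $\eta$. Each episode costs at most $H$ queries. □

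### C.3 Proof of Theorem 3

**Instances.** Besides $s_{\rm ini}$, there are $S-4$ decision states and three absorbing states, called safe, good and bad. At $s_{\rm ini}$, one action leads to the safe state, and the others lead to a uniformly random decision state.

A *site* is a decision state in the time-homogeneous model. In the time-inhomogeneous model it is a decision state together with a step $2\le h\le H-1$. Let $\mathcal U$ be the set of sites. Each site $u$ has a special action $a_u$, drawn uniformly and independently.

Put $\alpha=240\epsilon\zeta/H\le1/4$. From a decision state, the process stays with probability $1-1/H$ and otherwise exits to good or bad. An exit goes to bad with probability $1/2-\alpha$ under the special action, and $1/2$ otherwise. Let

$$w_h=\Big(1-\frac1H\Big)^{h-2}\frac{H-h}{H},\qquad W=\sum_{h=2}^{H-1}w_h\ge\frac{(H-1)(H-2)}{2eH}\ge\frac H{15}.$$

The threshold is $B=W(1/2-\alpha)\ge H/60$. The cost per step is $1$ in the bad state, $(B-\zeta H)/(H-1)\in[0,1]$ in the safe state, and $0$ elsewhere. The reward is $0$ at $s_{\rm ini}$ and in the safe state, and $1$ elsewhere. The safe action gives Slater margin $\zeta H$. Entering the decision states and playing only special actions costs exactly $B$, so $V^*=H-1$.

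**A successful policy identifies most special actions.** Suppose the output policy chooses the safe action with probability $t$. Let $\pi_h(\cdot|s)$ be its action distribution at step $h$, given that it is still in decision state $s$. For a given output, these quantities do not depend on the special actions, because exit times do not depend on actions.

Let $\ell$ be the probability of a non-special action, averaged over $(s,h)$ with weights $w_h/((S-4)W)$. Grouping the terms by site gives

$$1-\ell=\sum_{u\in\mathcal U}\omega_u\theta_u(a_u).$$

Here each $\theta_u\in\Delta(\mathcal A)$ is determined by the output, $\sum_u\omega_u=1$, and $\omega_u\le15/|\mathcal U|$.

The policy has value $(1-t)(H-1)$ and cost $B-t\zeta H+(1-t)\alpha W\ell$. If it is feasible and $\epsilon$-optimal, then $t/(1-t)\le2\epsilon/H$, and so $\ell\le2\epsilon\zeta/(\alpha W)\le1/8$. Success with probability $0.9$ therefore implies $\mathbb E[1-\ell]\ge3/4$.

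**Information bound.** Let $N_u$ count the queries at site $u$, and put $\tau=AH/(128\alpha^2)$. Fix the special actions at the other sites. Compare each choice of $a_u$ with the null instance that has no special action at $u$, stopping the learner just before $N_u$ would exceed $\tau$.

Each query to $(u,a_u)$ contributes at most $4\alpha^2/H$ to the KL divergence of the null law from the alternative law. Other queries contribute nothing. Averaged over $a_u$, the divergence of the stopped run is therefore at most $4\alpha^2\tau/(AH)=1/32$.

The variable $\theta_u(a)\mathbb I[N_u\le\tau]$ is determined by the stopped run, and its average over $a$ is at most $1/A$. Pinsker's, Jensen's and Markov's inequalities give

$$\mathbb E\,\theta_u(a_u)\le\frac1A+\frac18+\frac{\mathbb EN_u}{\tau}.$$

Multiplying by $\omega_u$ and summing yields

$$\frac34\le\frac58+\frac{15}{|\mathcal U|\tau}\sum_u\mathbb EN_u.$$

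Hence $\sum_u\mathbb EN_u\ge|\mathcal U|\tau/120=\Omega\big(|\mathcal U|AH^3/(\epsilon^2\zeta^2)\big)$. In both models $|\mathcal U|A=\Omega(J)$, and some instance attains this average. □
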